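# Finite-Width Deep ReLU Networks at Minimal Width and Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that ReLU networks of width three, with weights bounded by one, approximate $\cos(ax+b)$ uniformly on $[-D,D]$ to within $\epsilon$ at depth $O(\log(1/\epsilon)+\log\lceil aD\rceil)$. Both parameters are optimal: every fixed width requires depth of this order, and width two requires depth $\Omega(\epsilon^{-1/4})$. Still at width three, depth $(\log(1/\epsilon))^{1+o(1)}$ suffices for polynomials of degree $O(\log(1/\epsilon))$ and for one-dimensional oscillatory textures, and depth $O(\log^2(1/\epsilon))$ suffices for the Weierstrass function.

## 1 Introduction

Building on Yarotsky's multiplication network [22], Perekrestenko, Grohs, Elbrächter and Bölcskei [16, Theorem 4.1] approximated $\cos(ax)$ on $[-D,D]$ with width 21, bounded weights, and depth $O(\log^2(1/\epsilon)+\log\lceil aD\rceil)$. At finite width, they also obtained depth $O(\log^2(1/\epsilon))$ for polynomials of degree $O(\log(1/\epsilon))$ and for oscillatory textures, and $O(\log^3(1/\epsilon))$ for the Weierstrass function. The later treatment [4] reduces the width for sinusoids to 9 and keeps these exponents. Huybrechs [6] approximates sine and cosine by $O(\log(1/\epsilon))$ folding and unfolding steps, carrying the argument and both values separately. For general univariate analytic functions, [13] gives connectivity $O(\log^2(1/\epsilon))$, while [9] reaches nearly linear depth in $\log(1/\epsilon)$ by letting the width grow. At the other extreme, width two is already universal on an interval [5], without an exponential rate.

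We determine the smallest width at which sinusoids can be approximated with exponential accuracy, and the smallest order of depth, and we attain both in one network. The construction is Theorem 4.1; the converses are Proposition 6.1 and Theorem 6.2. At the same minimal width, we lower the exponent for polynomials and textures from $2$ to $1+o(1)$, where $1$ is a lower bound. For the Weierstrass function we lower it from $3$ to $2$; we do not know whether $2$ is optimal. The absolute constants are large, and we have not tried to reduce them.

The obstacle at width three is memory. One neuron serves for nonlinear operations, and the other two must hold the argument, the intermediate quantities, and the result. We therefore compute by homeomorphisms of the plane, record the result as a very small displacement, and undo the computation. The coding of digits comes from [11, 18], undoing a computation from [3], and multiplying by commutators from [2]. Shifted grids were used to obtain uniform error bounds in [10].

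**Notation.** Logarithms have base 2. We write $\rho(x)=\max\{x,0\}$ and $\operatorname{clip}(x,a,b)=\min\{\max\{x,a\},b\}$. Vectors carry the maximum norm and matrices the induced norm. Throughout, $D\ge1$ and $0<\epsilon<1/2$, and constants in $O(\cdot)$ are absolute. The symbol $N^{1+o(1)}$ denotes a quantity bounded by $N2^{O((\log N)^{3/4}\log\log N)}$ for large $N$, and by a constant for bounded $N$.

## 2 Setup and a calculus for width three

As in [16], a ReLU network of depth $L$ is a map $W_L\circ\rho\circ\cdots\circ\rho\circ W_1$ with affine $W_\ell$. Its width is the largest layer dimension, and its weights include the biases. There are no skip connections. Let $\mathcal{NN}_{L,M}$ consist of the networks $\mathbb R\to\mathbb R$ of depth at most $L$ and width at most $M$. Let $\mathcal N_L$ consist of those in $\mathcal{NN}_{L,3}$ whose weights lie in $[-1,1]$.

**Definition 2.1.** *A step is an affine map $z\mapsto Az+b$ between spaces of dimension at most three, followed by $\rho$ in some, possibly none, of the coordinates. Its cost is $1+\log\max\{1,\|A\|\}$. A program is a composition of steps, and its cost is the sum of their costs. A bijection of $\mathbb R^2$ is reversible of cost $T$ if it and its inverse are programs of cost at most $T$.*

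A program of cost $T$ is $2^T$-Lipschitz. Cost translates into depth as follows. The proofs for this section are in Appendices A and B.

**Lemma 2.2.** *If $\Pi:\mathbb R\to\mathbb R$ is a program of cost $T$ with $|\Pi(0)|\le2^T$, then some network in $\mathcal N_{O(T)}$ equals $\Pi(x/D)$ on $[-D,D]$.*

While two coordinates hold $(u,v)$, the third can repeatedly be replaced by its maximum or minimum with an affine function of $(u,v)$. In particular, a shear $v\leftarrow v+\phi(u)$ is reversible of cost $O(1)$ if $\phi$ is continuous and piecewise linear with $O(1)$ pieces and bounded slopes. An increasing piecewise linear bijection of one coordinate, with $O(1)$ pieces and slopes in $[2^{-n},2^n]$, costs $O(n+1)$, since it is a composition of maps with one breakpoint each.

For a word $d\in\{\pm1\}^m$, put
$$x(d)=\sum_{i=1}^m2^{-i}d_i,\qquad \nu(d)=\sum_{i=1}^m2^{m-i}\frac{1+d_i}2,\qquad \kappa(d)=2\sum_{i=1}^m4^{-i}d_i .$$
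Thus $\nu$ is a bijection onto $\{0,\dots,2^m-1\}$, and $x(d)=2^{-m}(2\nu(d)+1)-1$. We represent $d$ by the box
$$B(d)=[\kappa(d)-4^{-m},\kappa(d)+4^{-m}]\times[-1,1]\subset[-1,1]^2 .$$
Concatenation satisfies $B(dd')\subset B(d)$. With $\operatorname{sg}(u)=\operatorname{clip}(8u,-1,1)$, the successive assignments
$$v\leftarrow v/4+\operatorname{sg}(u)/2,\qquad u\leftarrow4u-2\operatorname{sg}(v)\tag{1}$$
define a reversible map $\Sigma$ of cost $O(1)$. On $B(d)$ it equals $(4u-2d_1,\ v/4+d_1/2)$ and takes values in $B(d_2,\dots,d_m)$.

**Definition 2.3.** *A real function $F$ on $X\subset\{\pm1\}^m$ is addable at cost $T\ge m$ if, for every real $\eta$ with $|\eta|\le2^{-T}$, there is a reversible map $P_\eta$ of cost $T$ such that*

- *(a) $|P_\eta(z)-z|\le2^T|\eta|$ for all $z\in\mathbb R^2$;*
- *(b) $P_\eta(u,v)=(u,v+\eta F(d))$ on $B(d)$, for all $d\in X$.*

**Lemma 2.4.** *Let $F$ be addable on $X$ at cost $T$.*

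1. *For $c\in\mathbb R$, the function $cF$ is addable at cost $T+\log\max\{1,|c|\}$.*
2. *If $F_j$ is addable at cost $T_j$, then $\sum_jF_j(d^j)$, as a function of the concatenation $d^1d^2\cdots$, is addable at cost $O(\sum_jT_j)$. An affine function of $m$ letters with coefficients bounded by $2^k$, $k\ge0$, is addable at cost $O(m+k)$.*
3. *If a map $\omega$ into $X$ is computed by a Boolean circuit of fan-in two, depth $h\ge1$, and size $S$ (counting inputs and outputs), then $F\circ\omega$ is addable at cost $O(T+Sh)$.*
4. *Suppose each $d\in X$ has exactly one letter $+1$ within a fixed set of positions, at position $i(d)$. For any constants $g_i\in[-1,1]$, the function $g_{i(d)}F(d)$ is addable at cost $O(T)$.*
5. *Up to a constant factor in the cost, it suffices to verify (b) within distance $2^{-O(T)}$ of $(\kappa(d),0)$.*

A circuit can duplicate its input, so rules 2 and 3 also cover sums of functions of the same word. The next result passes from words to uniform approximation on an interval.

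**Proposition 2.5.** *Let $G:\{\pm1\}^m\to\{0,\dots,2^k-1\}$ and $F:\{\pm1\}^k\to\mathbb R$ be addable at cost $T$. Suppose $f:[-1,1]\to[-1,1]$ satisfies*
$$|F(\nu^{-1}(G(\beta)))-f(x)|\le\epsilon\quad\text{whenever }|x-x(\beta)|\le2^{1-m}.$$
*Then a program of cost $O(T)$ approximates $f$ to within $\epsilon$ everywhere on $[-1,1]$.*

## 3 Approximation of polynomials

Horner's rule spends depth of order $N^2$ on a polynomial of degree $N$ at accuracy $2^{-N}$. Following the strategy of Kedlaya and Umans [8], we instead pass to several variables and reduce evaluation to queries in a table of nearly linear size. In place of their reductions modulo primes, we use interpolation as in Toom's multiplication algorithm [20]. The answer is then a real linear combination of table entries, so the digits of individual entries never have to be read.

**Lemma 3.1.** *For each $N$ there is an integer $k=N^{1+o(1)}$ with the following property. Let $m\le N$, and let $p$ be a polynomial of degree less than $N$, with coefficients bounded by $2^N$ and $p\ge1$ on $[-1,1]$. Then there is $G:\{\pm1\}^m\to\{0,\dots,2^{2k}-1\}$, addable at cost $N^{1+o(1)}$, with*
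$$|2^{-k}G(\beta)-p(x(\beta))|\le2^{-N}.$$

*Proof.* We may assume that $N$ is large. Put
$$\ell=\log N,\qquad b=2^{\lceil\ell^{1/4}\rceil},\qquad s=\lceil\ell/\log b\rceil,\qquad \Delta=sb,\qquad k=6N(\Delta+1).$$
Then $b^{s-1}<N\le b^s$, $s=O(\ell^{3/4})$, and $\log\Delta=O(\ell^{1/4})$. Call a circuit *small* if it has size $N^{1+o(1)}$ and depth $\ell^{O(1)}$.

*Step 1: several variables.* Expanding exponents in base $b$ gives $p(x)=\tilde p(x,x^b,\dots,x^{b^{s-1}})$, where $\tilde p$ has the same coefficients as $p$ and total degree at most $\Delta$. Square $x(\beta)$ repeatedly, truncating to $6N$ fractional bits. This yields integers $u_0,\dots,u_{s-1}$ with
$$|u_i|<2^{6N},\qquad |2^{-6N}u_i-x(\beta)^{b^i}|\le N2^{-6N}.$$
A small circuit does this, since $N$-bit multiplication has circuits of size $O(N\log N\log\log N)$ and depth $O(\log N)$ [17].

Round the coefficients of $\tilde p$ to multiples of $2^{-6N}$, obtaining $\hat p$. Then $Z(u)=2^k\hat p(2^{-6N}u)$ has integer coefficients, and we set $G(\beta)=Z(u)$. The error is at most $(N^32^N+N)2^{-6N}\le2^{-N}$, and the stated range of $G$ follows.

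*Step 2: reduction to a table.* Let $u\in\mathbb Z^s$ with $|u|<2^\lambda$. Cut each coordinate into $K$ signed pieces of $\lambda'=\lceil\lambda/K\rceil$ bits. Then $u=U(2^{\lambda'})$ for a vector polynomial $U$ of degree less than $K$. Lagrange interpolation of $Z\circ U$ gives
$$Z(u)=\sum_{\tau=0}^{K\Delta-1}w_\tau Z(U(\tau)),\tag{2}$$
with weights independent of $u$. The coordinates of $U(\tau)$ have at most $\lambda/K+K\log(K\Delta)+2$ bits.

Apply (2) recursively for $\lceil\ell/\log K\rceil$ rounds with $K=2^{\lceil\sqrt\ell\rceil}$. This produces at most $KN\Delta^{O(\sqrt\ell)}=N^{1+o(1)}$ arguments, with coordinates of $O(K^2)$ bits. Another $O(\sqrt\ell)$ rounds, with two pieces per coordinate, reduce the bit length to $\lambda=O(\log\Delta)$. They multiply the number of arguments by $2^{O(\ell^{3/4})}$.

Finally, write each argument as $\sum_{j<\lambda}2^je_j$ with $e_j\in\{0,\pm1\}^s$, and interpolate $Z(\sum_jt_je_j)$ on the grid $t\in\{0,\dots,\Delta\}^\lambda$. This grid has $2^{O(\sqrt\ell)}$ points. All arguments now lie in $\mathcal A=([-\lambda\Delta,\lambda\Delta]\cap\mathbb Z)^s$, and
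$$|\mathcal A|\le(3\lambda s)^sb^s=N^{1+o(1)}.$$
Altogether,
$$G(\beta)=\sum_{\tau\in\mathcal T}w_{1,\tau_1}\cdots w_{R,\tau_R}\,Z(a_\tau(\beta)),\qquad a_\tau(\beta)\in\mathcal A.\tag{3}$$
Here $R=O(\sqrt\ell)$, each index $\tau_i$ takes $2^{O(\sqrt\ell)}$ values, and $|\mathcal T|=N^{1+o(1)}$. The Lagrange weights and the values of $Z$ on $\mathcal A$ are bounded by some $\Xi=2^{N^{1+o(1)}}$. In every round the arguments have $N^{1+o(1)}$ bits in total, so a small circuit computes all the $a_\tau(\beta)$.

*Step 3: scheduling.* Regard $\tau$ as a request for the address $a_\tau(\beta)$. We distribute the requests by expansion, as is done for batch codes [7]. Let $Q=N^{1+o(1)}$ be a power of two exceeding $|\mathcal A|$ and $|\mathcal T|$. An address has *class* $j$ if its number of requests lies in $[2^j,2^{j+1})$. There are at most $Q2^{-j}$ such addresses.

For each $j\le\log Q$, there are $\log Q+2$ maps $\mathcal A\to\{1,\dots,16Q2^{-j}\}$ such that every nonempty set of $\alpha\le Q2^{-j}$ addresses has more than $\alpha/2$ images under one of them. Indeed, a random map fails only if at least $\alpha/2$ elements repeat an earlier value. This has probability at most $2^\alpha16^{-\alpha/2}=2^{-\alpha}$. For independent maps, the union bound is $\sum_{\alpha\ge1}Q^\alpha(4Q)^{-\alpha}<1$. Fix such maps.

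Serve class $j$ in $\log Q+1$ rounds. In each round, every fibre of every map selects its first unserved address of class $j$, if it has one. An address selected several times keeps its first selection. Each round serves more than half of the remaining addresses, so all are served.

A *slot* is a choice of class $j$, round, map, and value of that map. Give it $2^{j+1}$ *seats* for the requests to the address it serves. The total number of seats and the total size of the fibres of all slots are both $O(Q\log^3Q)$.

For each slot, write down which address of its fibre it serves. For each seat, write down the indices $\tau_1,\dots,\tau_R$ of its request. Encode each of these choices by a block containing exactly one $+1$, with an extra position meaning "empty". A small circuit computes the resulting word. The selections are prefix computations on fixed fibres. Counting, ranking, and routing the requests take a constant number of sorting networks [1] and parallel prefix computations, on $N^{1+o(1)}$ records of $O(\ell)$ bits.

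*Step 4: summation.* Give "empty" the value zero. By $R$ applications of rule 4 of Lemma 2.4, the product $\prod_i(w_{i,\tau_i}/\Xi)$ is addable on the word of one seat at cost $2^{O(\sqrt\ell)}$. Sum over the seats of a slot by rule 2, multiply by $Z(a)/\Xi$ by rule 4, and sum over the slots by rule 2. By (3), this gives $\Xi^{-R-1}G$ at cost $N^{1+o(1)}$. Rules 1 and 3 finish the proof. □

**Theorem 3.2.** *Let $p$ be a polynomial of degree $q$ with $|p|\le A$ on $[-D,D]$, where $A\ge1$. There is $\Phi\in\mathcal N_L$ with $L=(q+\log(A/\epsilon))^{1+o(1)}$ and $\|\Phi-p\|_{L^\infty[-D,D]}\le\epsilon$.*

*Proof.* The Chebyshev coefficients of $f(x)=p(Dx)/A$ are bounded by 2. The absolute monomial coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Hence the monomial coefficients of $f$ and its Lipschitz constant on $[-1,1]$ are $2^{O(q+1)}$.

Apply Lemma 3.1 to $f+2$, with $m=N$ a sufficiently large multiple of $q+\lceil\log(A/\epsilon)\rceil$. Proposition 2.5, with the affine function $F=2^{-k}\nu-2$, approximates $f$ to within $\epsilon/A$. Multiply by $A$ and use Lemma 2.2. □

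## 4 Approximation of sinusoidal functions

The main result is the case $K=1$ of the following theorem.

**Theorem 4.1.** *There is a constant $C$ with the following property. Let $f(x)=\sum_{j=1}^Kc_j\cos(a_jx+b_j)$, where $\sum_j|c_j|\le1$ and $|a_j|\le a$ for some $a>0$. Then there is a network $\Phi$ of width three, with weights bounded by one and depth*
$$L\le CK\big(\log(1/\epsilon)+\log\lceil aD\rceil\big),$$
*such that $\|\Phi-f\|_{L^\infty[-D,D]}\le\epsilon$.*

As in the CORDIC algorithm [21], we perform one rotation per digit. Here, however, the plane being rotated must also store the digits.

**Lemma 4.2.** *For every $\theta\in\mathbb R$, the function $\cos(\theta+\pi x(d))$ is addable on $\{\pm1\}^m$ at cost $O(m)$.*

*Proof.* Identify $(u,v)$ with $z=u+\mathrm iv$. Call $\psi(d)=\sum_{j=1}^l\alpha_je_j$ *lacunary* if $e_1,\dots,e_l$ are the letters of $d$ at distinct fixed positions and $|\alpha_j|\le\delta_j/100$, where $\delta_j=16^{j-l}$.

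*Step 1: rotation by a lacunary form.* We construct a reversible map $H$ of cost $O(m)$ with
$$H(z)=e^{\mathrm i\psi(d)}z+h(d)\quad\text{on }B(d),\qquad |h(d)|\le2^{O(m)}.\tag{4}$$
Let $\mu=16^{-m}$. The recoding (7) of Appendix B.1, followed by a scaling, maps $(u,v)\in B(d)$ to
$$\big(\kappa(e_1,\dots,e_l)+\mu v,\ -4\mu u/\delta_1\big).\tag{5}$$
Now run $l$ stages. Stage $j$ consists of the two assignments (1), with the following shears inserted between them:
$$v\leftarrow v+\frac{\tan(\alpha_j/2)}{\delta_j}|u|,\qquad u\leftarrow u-\delta_j\sin(\alpha_j)|v|,\qquad v\leftarrow v+\frac{\tan(\alpha_j/2)}{\delta_j}|u|.$$
Each stage is reversible of cost $O(1)$.

We claim that, before stage $j$, we have $|v|\le1$ and
$$|u-\kappa(e_j,\dots,e_l)|\le4^{j-1}\mu+\sum_{r<j}\frac{4^{j-r}\delta_r}{100}\le\frac1{16}+\frac1{300}.$$
This holds for $j=1$ by (5). If it holds for $j$, then $e_ju\in[0.23,0.77]$, and the first assignment gives $e_jv\in[1/4,3/4]$. The shears change $v$ by at most $1/50$ and $u$ by at most $\delta_j/100$. Both coordinates therefore keep the sign $e_j$ and modulus above $1/8$. The last assignment is thus $u\leftarrow4u-2e_j$, which proves the claim.

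It follows that $|u|=e_ju$ and $|v|=e_jv$ in the shears. In the coordinates $(u,\delta_jv)$, they form the three-shear factorization [14] of the rotation $R(e_j\alpha_j)$. With $C_j=\operatorname{diag}(1,\delta_j/4)$, the linear part of stage $j$ is therefore
$$4C_{j+1}^{-1}R(e_j\alpha_j)C_j.$$
The product over all stages telescopes to $4^lC_{l+1}^{-1}R(\psi(d))C_1$. Moreover, the linear part of (5), followed by $C_1$, is multiplication by $-\mathrm i\mu$. Applying $(\mathrm i/\mu)4^{-l}C_{l+1}$ at the end gives (4).

*Step 2: addition of angles.* Let $\phi$ be a constant plus $r\le4$ lacunary forms. We show by induction on $r$ that there are reversible maps $P_\eta$ of cost $T=O(m)$, satisfying (a), which translate the disc of radius $2^{-r-1}4^{-m}$ about $\kappa(d)$ by $\eta e^{\mathrm i\phi(d)}$. For $r=0$, translate the whole plane.

Otherwise write $\phi=\phi'+\psi$ with $\psi$ lacunary. Take $H$ from Step 1 for $-\psi/2$, and put
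$$A(z)=H^{-1}\big(H(z)+\gamma\overline{H(z)}\big).$$
Choose $\gamma=2^{-O(m)}<1/2$ so that $\gamma|H|\le4^{-m}/100$ on every $B(d)$. On the disc of radius $4^{-m}/2$ about $\kappa(d)$, the map $A$ moves points by at most $4^{-m}/100$. It is affine there, with linear part $w\mapsto w+\gamma e^{\mathrm i\psi(d)}\bar w$.

Let $P$ be the map given by induction for $-\phi'$ with parameter $\eta/\gamma$. It translates by $w=(\eta/\gamma)e^{-\mathrm i\phi'(d)}$. If $T=O(m)$ is large enough and $|\eta|\le2^{-T}$, then $APA^{-1}P^{-1}$ translates the required smaller disc by
$$\gamma e^{\mathrm i\psi(d)}\bar w=\eta e^{\mathrm i\phi(d)}.$$
Property (a) holds because $A$ is $2^{O(m)}$-Lipschitz.

*Step 3: conclusion.* Composing the maps for $\pi/2+\phi$ and $\pi/2-\phi$ gives translation by $2\mathrm i\eta\cos\phi(d)$. Hence $\cos\phi$ is addable at cost $O(m)$, by rule 5 of Lemma 2.4.

The sum $\pi\sum_{j\ge9}2^{-j}d_j$ splits into at most four lacunary forms: separate the indices modulo 4, list each class in decreasing order, and use $\pi2^{-9}<1/100$. Once the first eight letters are fixed, $\theta+\pi x(d)$ is therefore of the form $\phi$. Multiply each of these at most $2^8$ cosines by the indicator of its prefix and sum, using rules 2–4. □

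*Proof of Theorem 4.1.* We approximate $f(Dx)$ on $[-1,1]$. Let $m=\lceil\log(9\lceil aD\rceil/\epsilon)\rceil$, and write
$$a_jDx(\beta)+b_j=\theta_j+2\pi\lambda_j\nu(\beta).$$
Choose integers $0\le A_j<2^{2m}$ such that $2^{-2m}A_j$ is within $2^{-2m}$ of $\lambda_j$ modulo 1. The function
$$G(\beta)=\nu(\beta)\sum_{j=1}^K2^{3m(j-1)}A_j$$
is affine in the letters, and hence addable at cost $O(Km)$.

The word $\nu^{-1}(G(\beta))$ consists of $K$ blocks of length $3m$, representing the integers $A_j\nu(\beta)$. Let $d^j$ be the last $2m$ letters of the block for $A_j\nu(\beta)$. Then $2\pi2^{-2m}A_j\nu(\beta)$ equals $\pi x(d^j)$ plus a constant, modulo $2\pi$. By Lemma 4.2 and rules 1 and 2,
$$F=\sum_{j=1}^Kc_j\cos\big(\theta_j+2\pi2^{-2m}A_j\nu(\beta)\big)$$
is given by a function of this word that is addable at cost $O(Km)$.

If $|x-x(\beta)|\le2^{1-m}$, then $|F-f(Dx)|\le(2\pi+2aD)2^{-m}\le\epsilon$. Proposition 2.5 and Lemma 2.2 give the network. □

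## 5 Oscillatory textures and the Weierstrass function

Following [16], let $\mathcal S_D$ consist of the smooth functions $g$ with $|g^{(n)}|\le n!$ on $[-D,D]$ for all $n\ge0$. An oscillatory texture is a function $h\cos(ag)$ with $g,h\in\mathcal S_D$. The case $a=0$ below covers $\mathcal S_D$ itself.

**Proposition 5.1.** *For $a\ge0$ and $g,h\in\mathcal S_D$, there is $\Phi\in\mathcal N_L$ with $L=\big(D\log((2+a)/\epsilon)\big)^{1+o(1)}$ and $\|\Phi-h\cos(ag)\|_{L^\infty[-D,D]}\le\epsilon$.*

*Proof.* Rescale the interval to $[-1,1]$. By their Taylor series, $g$ and $h$ extend holomorphically, with modulus at most 2, to its complex $1/(2D)$-neighborhood. Put
$$\phi_\pm=\frac{ag\pm\arccos(h/4)}{2\pi}+\lceil a\rceil+3 .$$
These functions are holomorphic and $O(2+a)$ in that neighborhood, and at least 2 on $[-1,1]$. They satisfy
$$h\cos(ag)=2\cos(2\pi\phi_+)+2\cos(2\pi\phi_-).$$

The neighborhood contains the Bernstein ellipse of parameter $\varrho=1+1/(2D)$, so the Chebyshev coefficients of $\phi_\pm$ are $O((2+a)\varrho^{-j})$. Truncation at a degree of order $D\log(D(2+a)/\epsilon)$ gives polynomials within $\epsilon/200$ of $\phi_\pm$. Apply Lemma 3.1 to them, with $m=N$ a sufficiently large multiple of this degree, obtaining $G_\pm$.

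Put $G=2^{2k}G_++G_-$ and
$$F=2\cos(2\pi2^{-k}G_+)+2\cos(2\pi2^{-k}G_-).$$
Each summand depends on one block of $k$ letters of $\nu^{-1}(G)$. By Lemmas 2.4 and 4.2, both $G$ and $F$ are addable at cost $N^{1+o(1)}$. The rescaled texture is $D(1+a)$-Lipschitz, so the error in Proposition 2.5 is at most
$$8\pi(\epsilon/200+2^{-N})+D(1+a)2^{1-N}\le\epsilon.$$
Lemma 2.2 concludes the proof. □

Next, let $W_{p,a}(x)=\sum_{j\ge0}p^j\cos(a^j\pi x)$, with $0<p<1/2$ and $a>0$.

**Proposition 5.2.** *There is $\Phi\in\mathcal N_L$ with $\|\Phi-W_{p,a}\|_{L^\infty[-D,D]}\le\epsilon$ and*
$$L=O\big(\log^2(1/\epsilon)\log(2+a)+\log(1/\epsilon)\log D\big).$$

*Proof.* The first $K=\lceil\log(4/\epsilon)\rceil$ terms approximate $W_{p,a}$ to within $\epsilon/2$, and their frequencies are at most $\pi(2+a)^K$. Take the program from the proof of Theorem 4.1 for half of their sum, with error $\epsilon/4$. Double its output and apply Lemma 2.2. □

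## 6 Width two is not enough

Suppose $|f''|\ge\mu>0$ on an interval $J$, and an affine function is within $\epsilon$ of $f$ there. Taking the second difference at the endpoints and the midpoint gives
$$|J|\le4\sqrt{\epsilon/\mu}.\tag{6}$$
We first confirm that the depth in Theorem 4.1 is optimal for $K=1$. This is the piece-counting argument of [19] and [16, Section 6].

**Proposition 6.1.** *Let $aD\ge1$ and $\epsilon\le2^{-10}$. If $\Phi\in\mathcal{NN}_{L,M}$ approximates $\cos(ax+b)$ on $[-D,D]$ to within $\epsilon$, then*
$$L\log(2M)\ge\tfrac12\log(1/\epsilon)+\log\lfloor aD\rfloor-5.$$

*Proof.* In the variable $ax+b$, the domain contains $\lfloor aD\rfloor$ nonoverlapping intervals of length 2. Each contains an interval of length $1/2$ on which $|\cos|\ge1/4$. By (6), each of these contains at least $1/(32\sqrt\epsilon)$ breakpoints of $\Phi$ in its interior. On the other hand, $\Phi$ has at most $(2M)^L$ affine pieces [19]. □

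Taking $g(x)=x/D$ and $h=1$ shows that, for fixed $D$ and $a\ge1$, Proposition 5.1 is optimal up to the $o(1)$ in the exponent.

We now turn to the width. The geometry of width-two layers was also used in [15], to disprove universality for maps into the plane.

**Theorem 6.2.** *Let $f$ be a non-affine $C^2$ function on a compact interval. There is $c_f>0$ such that every $\Phi\in\mathcal{NN}_{L,2}$ with uniform error at most $\epsilon$ has $L\ge c_f\epsilon^{-1/4}$, whatever its weights.*

*Proof.* Choose a closed subinterval $I$ and $\mu>0$ with $|f'|,|f''|\ge\mu$ on $I$. Pad all hidden layers to width two, and let $z_\ell(x)\in\mathbb R^2$ be the input to the $\ell$-th application of $\rho$. The map $\rho$ either fixes a point or sends it to a coordinate axis. By induction, $z_\ell(I)$ is contained in a union of at most $2\ell-1$ lines.

For each axis, mark its intersections with those of these lines that differ from it. Over all layers, at most $2L^2$ points are marked. The function $\Phi$ is constant on the preimage under $z_\ell$ of a point marked in layer $\ell$. Since $|f'|\ge\mu$, that preimage lies in a closed interval of length $2\epsilon/\mu$. Removing these intervals from $I$ leaves at most $2L^2+1$ intervals $J$.

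Fix such a $J$ and a coordinate of some $z_\ell$. The subset of $J$ where this coordinate is positive is open in $J$. It is also closed: at a boundary point, $z_\ell$ would lie both on the corresponding axis and on one of the lines differing from it, and would hence be marked. Every neuron is therefore active throughout $J$ or inactive throughout $J$, so $\Phi$ is affine on $J$. By (6),
$$|I|\le4L^2\epsilon/\mu+4(2L^2+1)\sqrt{\epsilon/\mu},$$
which implies the claim. □

## A From programs to networks with bounded weights

The argument trades weight size for depth, as in [16, Appendix A], but preserves the width.

*Proof of Lemma 2.2.* Let $v_k$ be the state after step $k$, and let $A_k$ be the matrix of that step. Put
$$\Lambda_k=2\prod_{i\le k}\max\{1,\|A_i\|\},\qquad u_k=\frac{v_k(x/D)-v_k(0)}{\Lambda_k}.$$
Then $|u_k|\le1/2$ for $|x|\le D$. Each coordinate of $u_k$ has the form $\rho(\lambda(u_{k-1})+\zeta)-\rho(\zeta)$, where the absolute coefficients of the linear form $\lambda$ sum to at most one. For a coordinate without activation, take $\zeta=1/2$. In general, clipping $\zeta$ to $[-1/2,1/2]$ leaves the expression unchanged. The quantities $\rho(\lambda(u_{k-1})+\zeta)$ thus form a network of width three with weights in $[-1,1]$.

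For $j=\lceil T\rceil+1$, the number $w=2^{-j}\Pi(x/D)$ is an affine function of the last neuron, again with weights in $[-1,1]$. Form $(p,q)=(\rho(w),\rho(-w))$, repeat
$$(p,q)\mapsto(p,p,q)\mapsto(2p,q,q)\mapsto(2p,2q)$$
$j$ times, and output the difference of the two coordinates. These layers use only the weights $0$ and $\pm1$. □

## B Proofs

### B.1 Proof of Lemma 2.4

Conjugation by a reversible map of cost $T'$ multiplies the displacement bound in (a) by at most $2^{T'}$. Under composition, displacement bounds add. This gives (a) in all the constructions below, so we check (b) and the costs. Rule 1 follows by using $P_{c\eta}$.

*Recoding.* Suppose each letter of $d'\in\{\pm1\}^{m'}$ is a function of at most two adjacent letters of $d\in\{\pm1\}^m$. For $0<\mu\le4^{-m'}$, there is a reversible map of cost $O(m+\log(1/\mu))$ acting on $B(d)$ as
$$(u,v)\mapsto(\kappa(d')+\mu v,\ u)\in B(d').\tag{7}$$

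To construct it, group the terms of $\kappa(d')$ as $\sum_ig_i(d_i,d_{i+1})$, where $g_m$ depends on $d_m$ only. The four boxes of two-letter words are disjoint, so a shear $V_i$ of cost $O(1)$ adds $4^{1-i}g_i$ on them; for $i=m$, use one-letter boxes. Then $\Sigma^{1-i}V_i\Sigma^{i-1}$ adds $g_i$ on $B(d)$, provided the result stays in $B(d)$.

Multiply $v$ by $\mu$, apply these maps for $i=1,\dots,m$, and swap the coordinates. During the additions, $|v|\le1/4+2/3<1$. Adjacent powers of $\Sigma$ cancel, leaving $O(m)$ factors. This proves (7).

*Rules 3 and 5.* Keep a word with one letter per node of the circuit. One recoding places the operands of every gate side by side, and a second evaluates all gates. After $h$ such pairs, at cost $O(Sh)$, all nodes have their correct values. A last pair selects the outputs.

Precede these maps by $v\leftarrow v/2$. Their composition $H$ is affine on the box $B(d)$ enlarged to $|v|\le2$. Since the number of recodings is even,
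$$H(u,v+t)=H(u,v)+(0,\mu't)$$
there, with $0<\mu'\le1$ independent of $d$. Properties (a) and (b) imply $|F|\le2^T$, so adding $\eta F$ stays within the enlarged box. Thus $H^{-1}P_{\mu'\eta}H$ proves rule 3.

Taking $\mu=2^{-O(T)}$ in the last recoding, and then multiplying the second coordinate by $\mu$, puts the image within $2^{-O(T)}$ of $(\kappa(\omega(d)),0)$. For the identity circuit, this proves rule 5.

*Rule 2.* Let $n_j$ be the number of letters preceding $d^j$, and let $P^j$ belong to $F_j$. Near $(\kappa(d),0)$, the map $\Sigma^{-n_j}P^j_{4^{-n_j}\eta}\Sigma^{n_j}$ adds $\eta F_j(d^j)$. Compose these maps in order, cancel adjacent powers of $\Sigma$, and use rule 5.

A function $\alpha+\alpha'd_1$ with $|\alpha|,|\alpha'|\le1$ is added by the shear $v\leftarrow v+\eta(\alpha+\alpha'\operatorname{sg}(u))$. Summing and then applying rule 1 gives the statement on affine functions.

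*Rule 4.* Put $\gamma=4^{-m-2}$. Let $V_i$ now be the map $v\leftarrow v+\gamma g_i\rho(v)$, and let $A$ be the composition, in order, of the maps $\Sigma^{-i}V_i\Sigma^i$ over the designated positions. It is reversible of cost $O(m)$.

After $\Sigma^i$, the second coordinate has the sign $d_i$. On $B(d)\cap\{|v|\le1/2\}$, only the factor $i=i(d)$ therefore acts. There $A$ moves points by at most $1/16$ and has the form
$$A(u,v)=\big(u,\ (1+\gamma g_{i(d)})v+c(d)\big).$$
Consequently, $AP_{\eta/\gamma}A^{-1}P_{\eta/\gamma}^{-1}$ adds $\eta g_{i(d)}F(d)$ near $(\kappa(d),0)$. Apply rule 5. □

### B.2 Extracting digits without losing information

We need to convert a real number into a coded word while preserving a second real number, even at points where the digits change. We do this by bending a strip into a horseshoe [12]. A direct inversion of one bend would cost $O(n)$; inverting in compressed coordinates brings this down to $O(1)$.

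**Lemma B.1.** *Let $\Omega_n=\{(t,y):|t|\le2^{n+4}+41,\ |y|\le1\}$, and put $c(\beta)=2^{n+4}x(\beta)$ for $\beta\in\{\pm1\}^n$. There are programs $E_n,E_n'$ of cost $O(n)$ such that $E_n'E_n$ is the identity on $\Omega_n$ and*
$$E_n(c(\beta)+\tau,y)=\beta_n\big(\tau,\ \kappa(\beta_{n-1},\dots,\beta_1,1)+4^{-n}y\big)\quad\text{for }|\tau|\le10,\ |y|\le1.\tag{8}$$
*At all other points of $\Omega_n$, the first coordinate of $E_n$ has modulus greater than 10.*

*Proof. One bend.* For $1\le r\le3$, define $U(t,r)=(t',s)$ by starting from $(e,s)=(|t|-r,t)$ and performing
$$s\leftarrow s-\rho(\min\{e,s\}),\qquad s\leftarrow s+\rho(\min\{e,-s\}),\qquad t'=e+\rho(\min\{e,|s|\}).$$
Then $s=\operatorname{clip}(t,-r,r)$ and $-3\le t'\le|t|$. For $|t|\ge6$, we have $U(t,r)=(|t|,r\operatorname{sign}t)$.

If $|t|\le70$, the assignments
$$e=t'-\rho(\min\{t'/2,|s|\}),\qquad s\leftarrow s+\rho(\min\{e,70s\}),\qquad s\leftarrow s-\rho(\min\{e,-70s\})$$
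recover $(t,r)$ as $(s,|s|-e)$. Call this program $V$. Both $U$ and $V$ cost $O(1)$.

*The encoder.* Put $w_k=2^{n+4-k}$. Starting from $(t_0,y_0)\in\Omega_n$, let
$$(t_k',s_k)=U(t_k,2+y_k),\qquad (t_{k+1},y_{k+1})=(t_k'-w_{k+1},\ s_k/4),$$
and define $E_n(t_0,y_0)=(t_n,y_n)$. By induction, $|t_k|\le w_k+41$ and $|y_k|\le1$.

Suppose $t_0=c(\beta)+\tau$ with $|\tau|\le10$, and set $\beta_0=1$. Induction gives
$$t_k=\beta_k\Big(\sum_{j>k}\beta_jw_j+\tau\Big).$$
For $k<n$, this has sign $\beta_k\beta_{k+1}$ and modulus at least 6. Hence $\beta_{k+1}y_{k+1}=\beta_k/2+\beta_ky_k/4$, which proves (8).

Conversely, $|t_{k+1}|\le w_{k+1}-6$ forces $t_k'\ge6$, and hence $|t_k|=t_k'\le w_k-6$. If $|t_n|\le10=w_n-6$, backward induction thus shows that $t_0$ is within 10 of some $c(\beta)$.

*The decoder.* Let $\mu=2^{-n}$. Let $\Theta_k$ be the continuous odd function with slope $\mu$ on $6\le|t|\le w_k-6$ and slope 1 elsewhere. Then $|\Theta_k(t_k)|\le6+16+47<70$. Considering $|t_k|\le6$ and $|t_k|\ge6$ separately gives
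$$U(\Theta_k(t_k),2+y_k)=(\Theta_k(t_k'),s_k).\tag{9}$$
For $t\ge-w_{k+1}-6$, we also have
$$\Theta_k(t+w_{k+1})=\Theta_{k+1}(t)-(1-\mu)\operatorname{clip}(\Theta_{k+1}(t),-6,6)+\Theta_k(w_{k+1}).\tag{10}$$
Indeed, the two sides agree at $t=0$, and both have slope $\mu$ for $|t|\le w_{k+1}-6$ and slope 1 otherwise.

From $(\Theta_{k+1}(t_{k+1}),y_{k+1})$, identity (10) yields $(\Theta_k(t_k'),s_k)$ at cost $O(1)$. By (9), applying $V$ then recovers $(\Theta_k(t_k),y_k)$. The program $E_n'$ applies $\Theta_n$, these $n$ stages, and finally $\Theta_0^{-1}$. Its cost is $O(n)$. □

### B.3 Proof of Proposition 2.5

Put $n=m+1$, $w=2^{m+5}$, and $F_\beta=F(\nu^{-1}(G(\beta)))$, so that $|F_\beta|\le2$. Call $t$ *active for* $\beta\in\{\pm1\}^m$ if it is within 10 of $c(\beta,1)=wx(\beta)+16$.

*Step 1: a change of coordinates.* Define a program $\mathcal E$ as follows.

1. Apply $E_n$ and pass to the coordinates $(u,v)=(y_n,t_n/10)$. Points active for $\beta$ now lie in $B(\beta_m,\dots,\beta_1,1)$.
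2. Apply a reversible map that adds $64G(\beta)$ to $v$ on these boxes. It is obtained at cost $O(T)$ from rule 3 of Lemma 2.4, by conjugating $P_{\eta_0}$ with $v\leftarrow\eta_0v/64$, where $\eta_0=2^{-O(T)}$. The image of all of $\Omega_n$ is now bounded by some $R=2^{O(T)}$, with $R\ge1$.
3. Choose $\tilde n=O(T)$ with $\tilde n\ge k+2$ and $2^{\tilde n+4}\ge R+48$. Apply $E_{\tilde n}$ to $(v+48,u/R)\in\Omega_{\tilde n}$, and swap the coordinates. We have $48+64G(\beta)=c(1,e,1)$, where $e$ has length $\tilde n-2$ and $\nu(e)=G(\beta)$. By (8), active points land in the box of a word containing the letters of $e$ at fixed positions.
4. Apply the recoding (7) from this word to $\nu^{-1}(G(\beta))$.

The program $\mathcal E$ has a left inverse $\mathcal E'$ on $\Omega_n$, and both cost $O(T)$. If $t$ is active for $\beta$, then $\mathcal E(t,y)\in B(\nu^{-1}(G(\beta)))$. Its first coordinate is independent of $y$, and its second is affine in $y$ with slope $\mu=4^{-n-\tilde n}/R$.

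Let $\Lambda=2^{O(T)}$, $\Lambda\ge1$, be a Lipschitz constant of $\mathcal E'$, and put $\eta=2^{-T}/(32\Lambda)$. With the maps $P$ belonging to $F$, define
$$Q^\pm=\mathcal E'P_{\mu\eta}^{\pm1}\mathcal E .$$
For $z=(t,y)$ with $|t|\le w+40$ and $|y|\le1/2$, we claim that
$$|Q^-z-z|\le\tfrac1{16},\qquad Q^+Q^-z=z,\qquad Q^\pm z=(t,y\pm\eta F_\beta)\ \text{ if $t$ is active for }\beta.\tag{11}$$
The first and third assertions follow from (a) and (b).

For the second, invariance of domain shows that the boundary of $\mathcal E(\Omega_n)$ lies in $\mathcal E(\partial\Omega_n)$. This set is at distance at least $1/(2\Lambda)$ from $\mathcal E(z)$, because $\mathcal E'$ is a $\Lambda$-Lipschitz left inverse. By (a), the point $P_{\mu\eta}^{-1}\mathcal E(z)$ therefore belongs to $\mathcal E(\Omega_n)$. On that set $\mathcal E\mathcal E'$ is the identity, which proves (11).

*Step 2: protecting inactive points.* Put $\chi(\tau)=\operatorname{clip}(9-|\tau|,0,1)$. Define
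$$\sigma(t)=\begin{cases}(1-\beta'_n\chi(\tau))/8,&t=c(\beta')+\tau,\quad \beta'\in\{\pm1\}^n,\ |\tau|\le10,\\ 1/8,&\text{otherwise.}\end{cases}$$
Then $0\le\sigma\le1/4$. Moreover, $\sigma\ge1/8$ at inactive points, and $\sigma=0$ within 8 of each $c(\beta,1)$.

On the domain of (11), the maps $S^\pm(t,y)=(t,y\pm\sigma(t))$ are programs of cost $O(n)$. By Lemma B.1, it suffices to apply $E_n$, add $\mp4^{-n}\chi(t_n)/8$ to the second coordinate, apply $E_n'$, and add $\pm1/8$ to the second coordinate.

Suppose $|y|\le2\eta$. Apply, in this order,
$$S^+,\qquad Q^-,\qquad y\leftarrow\rho(y),\qquad Q^+,\qquad S^-.\tag{12}$$
If $t$ is inactive, the input to $\rho$ is at least $1/8-2\eta-1/16\ge0$. By (11), the sequence (12) then returns $(t,y)$ unchanged. If $t$ is active for $\beta$, it returns
$$\big(t,\ \max\{y,\ \eta F_\beta-\sigma(t)\}\big).$$
In both cases, the bound $|y|\le2\eta$ is preserved.

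*Step 3: four shifts.* Given $x\in[-1,1]$, start with $y=-\eta$. Run (12) four times, with $t=wx+16+\delta$ for $\delta\in\{-24,-8,8,24\}$, and output $y/\eta$. The total cost is $O(T)$.

If one of these values of $t$ is active for $\beta$, then $|x-x(\beta)|\le34/w\le2^{1-m}$, so $|F_\beta-f(x)|\le\epsilon$. Since also $-1\le f(x)$, the output is at most $f(x)+\epsilon$.

Conversely, some $\beta$ satisfies $|w(x-x(\beta))|\le32$. For one of the four shifts, $t$ is then within 8 of $c(\beta,1)$, so that $\sigma(t)=0$. The output is therefore at least $F_\beta\ge f(x)-\epsilon$. □
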